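# Width-Free Zero-th Order Optimization of Deep Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models can be fine-tuned from forward passes alone, although general theory charges about one pass per parameter for each gradient. Existing explanations assume that the Hessian has low effective rank, or linearize the network. We derive a dimension-free guarantee from the architecture.

Take a smooth, norm-bounded transformer with $H$ heads, arranged in any number of layers, and a vocabulary of size $V$. Train its query-key matrices by $T$ steps of SGD with bounded total learning rate. We prove that unmodified SPSA, using $2T+O(H\log(HV)/\epsilon^2)$ forward passes, produces a model within $\epsilon$ of the SGD model on every prompt of every length. The bound is independent of the width, the context length and the amount of data. At large width, every algorithm that sees only loss values needs $\Omega(H\log V/\epsilon^2)$ passes.

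We also prove width-free convergence for nonconvex training, including ReLU networks, and width-free bounds on the Hessian trace norm and the intrinsic dimension. For value matrices, black-box training must pay for the width. When the weights are known and only the data are hidden, however, $O(H\log(HV)/\epsilon^2)$ directional derivatives determine the gradient with respect to all weights in the blocks.

## 1 Introduction

Backpropagation through a large language model needs several times the memory of inference. Malladi et al. [MGN+23] showed that it can often be avoided. Their method, MeZO, fine-tunes models with tens of billions of parameters using a Gaussian form of Spall's estimator.

**Definition 1.1 (SGD and SPSA [Spa92, MGN+23]).** Let $\ell_0,\ell_1,\dots:\mathbb R^d\to\mathbb R$ be minibatch losses. Fix a learning rate $\eta>0$ and a weight decay $\lambda\in[0,1/\eta]$. Starting from $y_0=\theta_0=0$, SGD and SPSA are respectively
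$$y_{t+1}=(1-\eta\lambda)y_t-\eta\nabla\ell_t(y_t),$$
$$\theta_{t+1}=(1-\eta\lambda)\theta_t-\frac{\eta}{p}\sum_{i=1}^p\frac{\ell_t(\theta_t+\mu z_{t,i})-\ell_t(\theta_t-\mu z_{t,i})}{2\mu}\,z_{t,i}.$$
Here $\mu>0$, and the probes $z_{t,i}\sim\mathcal N(0,I_d)$ are independent. An SPSA step costs $2p$ forward passes.

For general losses, giving up gradients costs a factor of order $d$ [GL13, DJWW15, NS17]. The analysis in [MGN+23] replaces $d$ by an effective rank of the Hessian, which is assumed to be small. Deng, Li, Mahadevan and Song [DLMS23] looked for the explanation in the softmax unit itself. They studied the following loss.

**Definition 1.2 (Softmax regression [DLMS23]).** For $A_j\in\mathbb R^{n\times d}$ with $\|A_j\|\le R$ and $b_j\in\mathbb R^n$ with $\|b_j\|_1\le1$, the loss is $\frac12\sum_j\|\mathrm{softmax}(A_jx)-b_j\|_2^2$.

After adding a regularizer that makes this loss strongly convex, they obtain an iteration bound containing $\exp(O(R^2+\log n))(1+d^{1.5}\kappa^2/p)$, where $\kappa$ is a condition number. The bound still grows with $d$ and $n$, and it concerns one layer. This leaves the question behind their work:

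*How many forward passes does it take to train attention in a deep network, and is the result the model that backpropagation would have learned?*

### 1.1 Our main result

**Definition 1.3 (Transformer).** Fix a width $m$, a vocabulary $[V]$ with $V\ge2$, a number of heads $H$, and constants $\Lambda,R\ge1$. The frozen part of the model consists of:

- embeddings $e_a\in\mathbb R^m$ for $a\in[V]$;
- an index $b^-\in\{0,\dots,b-1\}$ for each head $b\in[H]$;
- $1$-Lipschitz maps $q_{b,a},k_{b,a},v_{b,a}$ from $\mathbb R^m$ to its unit ball;
- pretrained matrices $X_b^0\in\mathbb R^{m\times m}$ with $\frac1H\sum_b\|X_b^0\|^2\le R^2$.

The parameter is $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^d$, where $d=Hm^2$. Head $b$ uses the matrix $X_b=X_b^0+\sqrt H\,\theta_b$. On a prompt $\mathbf a=(a_1,\dots,a_n)$ of any length, set $h_i^0=e_{a_i}$ and
$$S^b_{ij}=\big\langle q_{b,a_i}(h_i^{b^-}),\,X_b\,k_{b,a_j}(h_j^{b^-})\big\rangle,\qquad P^b_{ij}=\frac{\omega^b_{ij}\exp(S^b_{ij})}{\sum_l\omega^b_{il}\exp(S^b_{il})},$$
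$$h_i^b=h_i^{b-1}+\frac\Lambda H\sum_jP^b_{ij}\,v_{b,a_j}(h_j^{b^-}).$$
The mask $\omega^b$ is nonnegative, has no zero row, and does not depend on $\theta$.

The transformer is *smooth* if the maps $q,k,v$ are $C^3$, with second and third derivatives of norm at most $1$. We assume smoothness except in Section 5.3.

Heads in the same layer share $b^-$. A feed-forward block counts as a head with a diagonal mask. Normalization and frozen projections are part of $q,k,v$, and other bounds on these maps can be absorbed by rescaling. Absolute or rotary positions are covered by taking (word, position) pairs as symbols.

The choice $\Lambda=H$ gives unscaled residual connections, while $\Lambda=O(1)$ averages the heads. The factor $\sqrt H$ only fixes units: $\|\theta\|_2$ is the root mean square Frobenius norm of the updates.

**Definition 1.4 (Distance and loss).** Let $\mathrm{out}(\theta;\mathbf a)=(h^H,S^1,\dots,S^H)$, with the norm
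$$|(h,S)|=\max_i\|h_i\|_2+\Big(\frac1H\sum_b\max_{i,j}(S^b_{ij})^2\Big)^{1/2}.$$
Define
$$\mathrm{dist}(\theta,\theta')=\sup_{\mathbf a}|\mathrm{out}(\theta;\mathbf a)-\mathrm{out}(\theta';\mathbf a)|,$$
where the supremum is over all prompts of all lengths.

A *loss* is a finite average of functions $\theta\mapsto\Phi(\mathrm{out}(\theta;\mathbf a))$. Each $\Phi$ is $C^2$, with first and second derivatives of norm at most $1$ with respect to $|\cdot|$.

Up to scaling, this includes next-token cross-entropy with bounded unembedding vectors. It also includes Definition 1.2: take one head, a constant query, and the rows of the $A_j$ as keys.

**Theorem 1.5 (Informal version of Theorems 5.2 and 6.1).** *Suppose $T$ steps of SGD stay in the ball $\|y\|_2\le R$, and $\eta T\le\tau$. Then SPSA, with the same minibatches and learning rate, achieves $\max_{t\le T}\mathrm{dist}(\theta_t,y_t)\le\epsilon$ with probability $0.9$ using*
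$$2T+O_{\Lambda,R,\tau}\big(H\log(HV)/\epsilon^2\big)$$
*forward passes. Conversely, even for $T=1$, every algorithm that sees only exact loss values needs $\Omega(H\min\{m,\ \epsilon^{-2}\log V\})$ of them.*

For $V\ge H$ and large width, the bounds match simultaneously in $H$, $V$ and $\epsilon$. A head with $m^2$ parameters therefore costs as much as $\log V$ parameters.

We also prove the following, with constants that depend on the norm bounds.

- **Curvature and intrinsic dimension** (Corollary 3.5). The Hessian has trace norm $O(H\log(HV))$. One random subspace of dimension $O(H\log(HV)/\epsilon^2)$ contains an $\epsilon$-copy of every bounded fine-tuned model.
- **Convergence** (Theorems 5.3 and 5.5). With weight decay, SPSA comes within distance $\epsilon$ of an $\epsilon$-stationary point in $O(H\log(HV)/\epsilon^4)$ stochastic steps. A polynomial width-free bound holds for the smoothed objective of a merely Lipschitz network.
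- **Other weights** (Proposition 6.2 and Theorem 7.1). One value matrix requires $\Omega(m)$ black-box passes. If the weights are known, $O(H\log(HV)/\epsilon^2)$ directional derivatives determine the gradient for all weights in the blocks.

**Technique.** At a width-free learning rate, SPSA adds noise whose Euclidean and spectral norms grow with $m$. It thus leaves the region where the usual smoothness bounds for deep networks apply.

We construct one convex set of Gaussian width $O(\sqrt{\log(HV)})$ that contains every query and key the network can produce. Up to constants, this set is preserved by the derivatives of the frozen maps. It defines a seminorm in which the whole network is smooth and Gaussian matrices are small. We then split SPSA into a slightly perturbed SGD run and a noise term that is small in this seminorm.

**Scope.** Our constants are exponential in $\Lambda R$, so the sharp dependence on $H$ is for fixed $\Lambda$. Tracking also pays for the sensitivity of the SGD run itself (Definition 5.1). The lower bound uses the fact that $\mathrm{dist}$ includes attention logits. The decoder in Section 7 is not claimed to be efficient.

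### 1.2 Related work

**Attention Theory.** Norm-based capacity bounds for transformers appear in [EGKZ22, TT24]. Bounding Gaussian width through convex hulls and Lipschitz maps, as in Lemma 3.1, is a standard method [BM02, Mau16]. Large et al. [LLH+24] prove smoothness of networks in norms adapted to the architecture. Their norms are built from spectral norms, in which Gaussian matrices grow with the width. Small intrinsic dimension was observed experimentally in [LFLY18, AGZ21] and related to Gaussian width in [LFBG22].

**Zero-th Order Optimization.** Rates governed by the Hessian spectrum are given in [MGN+23, YYFL23, ZLT+24]. Akiyama [Aki26] needs only a pointwise bound on the trace norm, holding on the whole space. All of these works take the curvature condition as a hypothesis.

The closest function-space result is by Li, Ying, Liu and Yang [LYLY26]. They expand one step to first order and use the Johnson–Lindenstrauss lemma to bound the kernel error for a pair of inputs by $O(\sqrt{\log V/p})$. Linearized models are studied in [ZCD+26]. Inoue [Ino26] proves finite-horizon tracking in parameter space for a fixed network. We control the full nonlinear trajectory, uniformly in the width and the prompt.

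Exact-value lower bounds for general convex functions appear in [Ker26, ZZQL26]. Ours uses linear losses with a Gaussian prior, an idea familiar from [DJWW15]. Our splitting of SPSA is a form of perturbed iterate analysis [MPP+17]. That isotropic noise can be large in parameter space and harmless to predictions is known for private generalized linear models [SSTT21]. Compressed sensing of gradients is used in [CMYZ22] under a sparsity assumption.

## 2 Preliminary

Section 2.1 fixes notation. Sections 2.2 and 2.3 collect standard tools.

### 2.1 Notations

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_2$ for the Euclidean norm. On parameters, $\|\cdot\|_2$ is the Frobenius norm. The derivatives of a map are $\partial\varphi$ and $\partial^2\varphi$. The letter $z$ denotes a standard Gaussian vector, and $\zeta$ an independent standard Gaussian scalar. Throughout,
$$\gamma:=\sqrt{2\log(18HV)},\qquad D:=201\,He^{2\Lambda}\gamma^2 .$$

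### 2.2 Tools for Gaussian Width

The Gaussian width of a bounded set is $w(A)=\mathbb E\sup_{x\in A}\langle z,x\rangle$.

**Fact 2.1 ([BLM13, Ver18]).**

1. $w(\mathrm{conv}A)=w(A)$, and $w(A+A')=w(A\times A')=w(A)+w(A')$.
2. If $\varphi$ is $c$-Lipschitz on $A$, then $w(\varphi(A))\le c\,w(A)$ (Sudakov–Fernique).
3. If $f$ is $1$-Lipschitz, then $\mathrm{Var}f(z)\le1$ and $\Pr[f(z)>\mathbb Ef(z)+s]\le e^{-s^2/2}$.
4. If $A_1,\dots,A_J$ lie in the unit ball, then $w(\bigcup_jA_j)\le\max_jw(A_j)+\sqrt{2\log J}$.
5. For a scalar function $r$, we have $\|\mathbb E[r(z)z]\|_2^2\le\mathbb E\,r(z)^2$ (Bessel).

**Fact 2.2 ($M^*$ bound, [Ver18, Theorem 9.4.2]).** Let $E$ be the span of $p$ independent standard Gaussian vectors. For every bounded set $A$, we have $\mathbb E\,\mathrm{diam}(A\cap E^\perp)\le Cw(A)/\sqrt p$, where $C$ is absolute.

### 2.3 Tools for Convex Order

For random vectors, write $U\preceq W$ if $\mathbb E\psi(U)\le\mathbb E\psi(W)$ for every convex $\psi\ge0$. Jensen's inequality gives the following.

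**Fact 2.3.**

1. If $U'$ is an independent copy of $U$, then $U-\mathbb EU\preceq U-U'$.
2. If $U\preceq cW$ and $U'\preceq c'W$ with $c,c'>0$, then $U+U'\preceq(c+c')W$, under any coupling.
3. If $\mathbb EW=0$ and $0\le c\le c'$, then $cW\preceq c'W$.

## 3 Analysis for Deep Softmax Attention

Section 3.1 bounds the set of reachable states. Section 3.2 constructs the seminorm. Section 3.3 proves smoothness, and Section 3.4 bounds the effective dimension.

### 3.1 Reachable States Have Small Width

**Lemma 3.1.** *There is a compact set $\mathcal A$ with $w(\mathcal A)\le(e^\Lambda-1)\gamma$ such that $h_i^b-e_{a_i}\in\mathcal A$ for all parameters, prompts, heads and positions.*

*Proof.* Let $\mathcal A_0=\{0\}$ and
$$\mathcal A_b=\mathcal A_{b-1}+\frac\Lambda H\,\mathrm{conv}\Big(\{0\}\cup\bigcup_{a\in[V]}v_{b,a}(e_a+\mathcal A_{b-1})\Big).$$
These sets increase with $b$. Each row of $P^b$ is a probability vector, so induction gives $h^b_i-e_{a_i}\in\mathcal A_b$. By Parts 1, 2 and 4 of Fact 2.1,
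$$w(\mathcal A_b)+\gamma\le(1+\Lambda/H)\,(w(\mathcal A_{b-1})+\gamma).$$
Take $\mathcal A=\mathcal A_H$. ∎

### 3.2 An Invariant Convex Set

Let $\mathcal F$ be the family of the $3HV$ maps that send $x$ to $q_{b,a}(e_a+x)$, $k_{b,a}(e_a+x)$ or $v_{b,a}(e_a+x)$.

**Lemma 3.2.** *There is a compact symmetric convex subset $\mathcal S$ of the unit ball with $w(\mathcal S)\le5e^\Lambda\gamma$ such that, for all $\varphi\in\mathcal F$, $x\in\mathcal A$ and $y\in\mathcal S$,*
$$\varphi(x)\in\mathcal S,\qquad\partial\varphi(x)y\in5\mathcal S,\qquad\partial^2\varphi(x)[y,y]\in25\mathcal S.$$

*Proof.* Let $\mathcal S_0=\{0\}$. Let $\mathcal S_{j+1}$ be the convex hull of the images of $\mathcal A\times\frac15\mathcal S_j$ under the $18HV$ maps
$$(x,y)\mapsto\pm\varphi(x),\quad\pm\partial\varphi(x)y,\quad\pm\partial^2\varphi(x)[y,y]\qquad(\varphi\in\mathcal F).$$
For $y,y'$ in the unit ball, these maps take values in the unit ball and have increments at most $\|x-x'\|_2+2\|y-y'\|_2$. They are therefore $\sqrt5$-Lipschitz. If $w(\mathcal S_j)\le5e^\Lambda\gamma$, then
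$$w(\mathcal S_{j+1})\le\sqrt5\big(w(\mathcal A)+\tfrac15w(\mathcal S_j)\big)+\gamma\le\sqrt5(2e^\Lambda-1)\gamma+\gamma\le5e^\Lambda\gamma,$$
where the first step uses Fact 2.1 and the second uses Lemma 3.1.

The sets $\mathcal S_j$ increase. Let $\mathcal S$ be the closure of their union. The width bound follows by monotone convergence, and the three inclusions follow by continuity. ∎

For a matrix $X$ and a parameter $\theta$, define the seminorms
$$\|X\|_{\mathcal S}=\max_{y,y'\in\mathcal S}\langle y,Xy'\rangle,\qquad\|\theta\|_{\mathcal S}=\Big(\sum_b\|\theta_b\|_{\mathcal S}^2\Big)^{1/2}.$$
They satisfy $\|X\|_{\mathcal S}\le\|X\|$ and $\|\theta\|_{\mathcal S}\le\|\theta\|_2$. They are used only in the analysis.

**Lemma 3.3.** *For $z\sim\mathcal N(0,I_d)$, we have $\mathbb E\|z\|_{\mathcal S}^2\le D$ and $\Pr[\|z\|_{\mathcal S}>\sqrt D+s]\le e^{-s^2/2}$.*

*Proof.* The map $(y,y')\mapsto yy'^\top$ is $\sqrt2$-Lipschitz on $\mathcal S\times\mathcal S$. Hence $\mathbb E\|z_b\|_{\mathcal S}\le2\sqrt2\,w(\mathcal S)$. By Part 3 of Fact 2.1, $\mathbb E\|z_b\|_{\mathcal S}^2\le8w(\mathcal S)^2+1\le D/H$. The tail bound follows from the same part. ∎

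### 3.3 The Transformer is Smooth in the Seminorm

**Theorem 3.4.** *For every $\rho\ge1$ there is $L=L(\rho)=\exp(O(\Lambda(R+\rho)))\ge1$ with the following property. If $\|\theta\|_{\mathcal S},\|\theta'\|_{\mathcal S}\le\rho$, then for every loss $\ell$ and all $N,N'\in\mathbb R^d$:*

1. $\mathrm{dist}(\theta,\theta')\le L\|\theta-\theta'\|_{\mathcal S}$;
2. $|\langle\nabla\ell(\theta),N\rangle|\le L\|N\|_{\mathcal S}$;
3. $|\langle N,\nabla^2\ell(\theta)N'\rangle|\le L\|N\|_{\mathcal S}\|N'\|_{\mathcal S}$.

*In particular, $\|\nabla\ell(\theta)\|_2\le L$ and $\|\nabla\ell(\theta)-\nabla\ell(\theta')\|_2\le L\|\theta-\theta'\|_{\mathcal S}$.*

No bound on the spectral norms of the $\theta_b$ is required.

*Proof.* Fix a prompt, and let dots denote derivatives at $\theta$ in the direction $N$. Put $r_b=\|X_b\|_{\mathcal S}$ and $\nu_b=\sqrt H\|N_b\|_{\mathcal S}$. The root mean square of the $r_b$ is at most $r:=R+\rho$. That of the $\nu_b$ is $\nu:=\|N\|_{\mathcal S}$.

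We construct nondecreasing numbers $\alpha_b,\alpha_b'$, starting from zero, such that
$$\dot h_i^c\in\alpha_b\mathcal S,\qquad\ddot h_i^c\in\alpha_b'\mathcal S\qquad\text{for all }i\text{ and }c\le b.$$
Suppose this holds for $b-1$, and write $\alpha=\alpha_{b-1}$ and $\alpha'=\alpha'_{b-1}$. By Lemmas 3.1 and 3.2 and the chain rule, every query, key or value $y$ of head $b$ satisfies
$$y\in\mathcal S,\qquad\dot y\in5\alpha\mathcal S,\qquad\ddot y\in(5\alpha'+25\alpha^2)\mathcal S.$$

*Logits.* We have $\|\dot X_b\|_{\mathcal S}=\nu_b$ and $\ddot X_b=0$. The product rule gives
$$|\dot S^b_{ij}|\le s_b:=\nu_b+10r_b\alpha,\qquad|\ddot S^b_{ij}|\le s_b':=20\nu_b\alpha+r_b(10\alpha'+100\alpha^2).$$

*Softmax.* Fix a row, and let $\mathbb E_P$ and $\mathrm{Var}_P$ refer to its attention weights. Then
$$\dot P_j=P_j(\dot S_j-\mathbb E_P\dot S),\qquad\ddot P_j=P_j\big(\ddot S_j-\mathbb E_P\ddot S+(\dot S_j-\mathbb E_P\dot S)^2-\mathrm{Var}_P\dot S\big).$$
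Hence $\sum_j|\dot P_j|\le s_b$ and $\sum_j|\ddot P_j|\le s_b'+2s_b^2$.

*States.* Since $\mathcal S$ is symmetric and convex, we may take
$$\alpha_b=\alpha+\frac\Lambda H(s_b+5\alpha),\qquad\alpha_b'=\alpha'+\frac\Lambda H\big(s_b'+2s_b^2+10s_b\alpha+5\alpha'+25\alpha^2\big).$$
Each recursion is linear in its own variable, with multiplier $1+\frac\Lambda H(5+10r_b)$. The product of these multipliers is at most $M:=e^{\Lambda(5+10r)}$. Thus $\alpha_H\le M\Lambda\nu$, and the $s_b$ have root mean square at most $\nu+10r\alpha_H$. It follows that
$$\alpha_H'\le\frac{M\Lambda}H\sum_b\big(20\nu_b\alpha_H+100r_b\alpha_H^2+2s_b^2+10s_b\alpha_H+25\alpha_H^2\big)\le e^{O(\Lambda r)}\nu^2.$$
The $s_b'$ then have root mean square at most $e^{O(\Lambda r)}\nu^2$.

Since $\mathcal S$ lies in the unit ball, the first two derivatives of $\mathrm{out}$ have norm at most $e^{O(\Lambda r)}\nu$ and $e^{O(\Lambda r)}\nu^2$. Integrating along a segment proves Part 1. The chain rule proves Part 2, and Part 3 for $N=N'$. Polarization gives Part 3 in general, at the cost of a factor $2$. ∎

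### 3.4 Effective Dimension

**Corollary 3.5.**

1. *If $\|\theta\|_{\mathcal S}\le\rho$, then $\nabla^2\ell(\theta)$ has trace norm at most $L(\rho)D$.*
2. *Let $\epsilon\le1$ and $L=L(R+1)$. Let $E$ be the span of $p\ge CL^2R^2D/\epsilon^2$ independent Gaussian vectors. With probability $0.9$, every $\theta$ with $\|\theta\|_2\le R$ has some $\theta'\in E$ with $\mathrm{dist}(\theta,\theta')\le\epsilon$.*

*Proof.* **Part 1.** For a suitable orthogonal matrix $U$, the trace norm equals $\mathbb E\langle z,\nabla^2\ell(\theta)Uz\rangle$. By Theorem 3.4, Cauchy–Schwarz and Lemma 3.3, this is at most $L\,\mathbb E[\|z\|_{\mathcal S}\|Uz\|_{\mathcal S}]\le LD$.

**Part 2.** The set $\mathcal G=\{g:\langle g,N\rangle\le\|N\|_{\mathcal S}\text{ for all }N\}$ contains $0$ and has width $\mathbb E\|z\|_{\mathcal S}\le\sqrt D$. By Fact 2.2 and Markov's inequality, $\mathcal G\cap E^\perp$ has diameter at most $\epsilon/(2LR)$ with probability $0.9$. On this event, Hahn–Banach duality gives
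$$\inf_{\theta'\in E}\|\theta-\theta'\|_{\mathcal S}=\max_{g\in\mathcal G\cap E^\perp}\langle g,\theta\rangle\le\frac{\epsilon}{2L}.$$
Now apply Part 1 of Theorem 3.4. ∎

## 4 Loss Analysis for SPSA

Section 4.1 bounds the noise of SPSA. Section 4.2 separates that noise from the gradient step. Section 4.3 analyzes the decrease of the loss.

### 4.1 The Noise is Small in the Seminorm

**Lemma 4.1.** *Let $\delta(z)=\langle g,z\rangle+r(z)$, where $\|g\|_2\le G$ and $|r|\le G$. Then*
$$\delta(z)z-\mathbb E[\delta(z)z]\preceq5G\zeta z.$$

*Proof.* We use Fact 2.3 throughout. Let $z'$ be an independent copy of $z$. The vectors $z^\pm=(z\pm z')/\sqrt2$ are independent standard Gaussians. Therefore
$$zz^\top g-g\preceq(zz^\top-z'z'^\top)g=\langle g,z^-\rangle z^++\langle g,z^+\rangle z^-\preceq2G\zeta z.$$
Let $s$ be an independent random sign. Then
$$r(z)z-\mathbb E[r(z)z]\preceq s\big(r(z)z-r(z')z'\big)\preceq2s\,r(z)z\preceq2Gsz\preceq3G\zeta z.$$
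The third step conditions on $z$. The last step applies Jensen's inequality to $|\zeta|$, using $\mathbb E|\zeta|\ge2/3$. Part 2 of Fact 2.3 combines the two bounds. ∎

**Lemma 4.2.** *Let $\xi_{t,i}$ be martingale differences in lexicographic order, each satisfying $\xi_{t,i}\preceq5G\zeta z$ conditionally on the past. Let $N_0=0$ and*
$$N_{t+1}=(1-\eta\lambda)N_t-\frac\eta p\sum_{i=1}^p\xi_{t,i}.$$
*Then*
$$\mathbb E\max_{t\le T}\|N_t\|_{\mathcal S}^2\le\frac{400\,\eta^2TG^2D}{p},\qquad\text{and, if }\lambda>0,\qquad\mathbb E\|N_t\|_{\mathcal S}^2\le\frac{25\,\eta G^2D}{p\lambda}.$$

*Proof.* Enumerate the differences as $\xi_j$, and fix scalars $c_j$. Replace the $\xi_j$ one at a time, from last to first, by independent copies of $5G\zeta z$. Since $\|\cdot\|_{\mathcal S}^2$ is convex,
$$\mathbb E\Big\|\sum_jc_j\xi_j\Big\|_{\mathcal S}^2\le25G^2\,\mathbb E\Big\|\sum_jc_j\zeta_jz_j\Big\|_{\mathcal S}^2\le25G^2D\sum_jc_j^2,$$
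where the last step conditions on the $\zeta_j$ and uses Lemma 3.3. The squared coefficients of $N_t$ sum to at most $\eta/(p\lambda)$. This proves the second claim.

Let $M_t$ be the same process without the factor $1-\eta\lambda$. Doob's inequality gives $\mathbb E\max_{t\le T}\|M_t\|_{\mathcal S}^2\le100\eta^2TG^2D/p$. Also,
$$N_t=M_t-\sum_{s<t}\eta\lambda(1-\eta\lambda)^{t-1-s}M_s.$$
Hence $\|N_t\|_{\mathcal S}\le2\max_{s\le t}\|M_s\|_{\mathcal S}$, which proves the first claim. ∎

### 4.2 Gradient Step

**Definition 4.3 (Split process).** Fix $\rho,G\ge1$. Call a pair $(u,N)$ *admissible* if $\|u\|_2\le\rho$ and $\|N\|_{\mathcal S}\le1$. For each loss $\ell$ and admissible pair, suppose we are given a function $\delta_{\ell,u+N}$ of the form in Lemma 4.1. Write $\bar g_{\ell,u+N}=\mathbb E[\delta_{\ell,u+N}(z)z]$.

Start from $u_0=N_0=0$, and let $\sigma$ be the first time at which $(u_t,N_t)$ is not admissible. For $t<\sigma$, put $x_t=u_t+N_t$ and
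$$u_{t+1}=(1-\eta\lambda)u_t-\eta\,\bar g_{\ell_t,x_t},\qquad\xi_{t,i}=\delta_{\ell_t,x_t}(z_{t,i})z_{t,i}-\bar g_{\ell_t,x_t}.$$
For $t\ge\sigma$, freeze $u_t$ and set $\xi_{t,i}=0$. Define $N_t$ as in Lemma 4.2.

Lemma 4.2 applies to every split process. By Part 5 of Fact 2.1, $\|\bar g\|_2\le2G$. If each $\delta_{\ell_t,x_t}(z_{t,i})$ equals the finite difference at $x_t$, then $\theta_t=u_t+N_t$ for all $t\le\sigma$.

**Lemma 4.4.** *Given $\rho\ge1$, $\beta\in(0,1]$ and $T$, let*
$$L=L(\rho+2),\qquad B=\sqrt D+\sqrt{2\log(100pT)},\qquad\mu\le\frac{\beta}{LB^2}.$$
*There is a split process with $G=L$ such that:*

1. *with probability $0.99$, $\theta_t=u_t+N_t$ for all $t\le\min\{\sigma,T\}$;*
2. *$\|\bar g_{\ell,u+N}-\nabla\ell(u)\|_2\le L\|N\|_{\mathcal S}+\beta$ for every admissible pair.*

*Proof.* For $x=u+N$, set $\delta_{\ell,x}(z)=\langle\nabla\ell(x),z\rangle+r(z)$, where
$$r(z)=\Big(\frac{\ell(x+\mu z)-\ell(x-\mu z)}{2\mu}-\langle\nabla\ell(x),z\rangle\Big)\mathbf 1\{\|z\|_{\mathcal S}\le B\}.$$
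When $\|z\|_{\mathcal S}\le B$, the points $x\pm\mu z$ have seminorm at most $\rho+2$. Theorem 3.4 and Taylor's formula then give $|r|\le L\mu B^2/2\le\beta$.

By Lemma 3.3, all $pT$ probes have seminorm at most $B$ with probability $0.99$. This proves Part 1.

For Part 2, note that $\bar g_{\ell,x}=\nabla\ell(x)+\mathbb E[r(z)z]$. Apply Theorem 3.4 to the first term and Part 5 of Fact 2.1 to the second. ∎

### 4.3 Loss Decrease

**Lemma 4.5.** *Let $\lambda>0$, $\Delta\ge1$, $\epsilon\le1$, $p=1$ and $\rho=\max\{1,10\sqrt{\Delta/\lambda}\}$. Let the losses be i.i.d. Consider a split process and a function $f\ge0$ such that:*

- *$f(0)\le\Delta$, and $\nabla f$ is $G$-Lipschitz on the Euclidean ball of radius $\rho+1$;*
- *$\|\mathbb E_\ell\,\bar g_{\ell,u+N}-\nabla f(u)\|_2\le G\|N\|_{\mathcal S}+\sqrt c\,\epsilon$ for every admissible pair;*
- *$\eta=c\epsilon^2/(G^4D)$, where $c>0$ is small enough in terms of $\lambda$ and $\Delta$.*

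*Put $\Psi=f+\frac\lambda2\|\cdot\|_2^2$.*

1. *Let $T=\lceil400\Delta/(\eta\epsilon^2)\rceil$, and draw $t$ uniformly from $\{0,\dots,T-1\}$. With probability $0.93$, we have $\sigma>T$, $\|\nabla\Psi(u_t)\|_2\le\epsilon$ and $\|N_t\|_{\mathcal S}\le\epsilon/G$.*
2. *Suppose $\Psi$ is $\lambda'$-strongly convex on the ball of radius $\rho$, and $c$ is also small in terms of $\lambda'$. Let $T=\lceil\log(200\Delta/\epsilon^2)/(\eta\lambda')\rceil$. With probability $0.93$, we have $\sigma>T$, $\Psi(u_T)-\min\Psi\le\epsilon^2$ and $\|N_T\|_{\mathcal S}\le\epsilon/G$.*

*Proof.* Constants $C$ depend only on $\lambda$ and $\Delta$, and in Part 2 also on $\lambda'$.

For $t<\sigma$, the step $u_{t+1}-u_t$ has length at most $\eta(2G+\lambda\rho)\le1$. Smoothness and the inequality $-\langle x,x+y\rangle\le\frac12(\|y\|_2^2-\|x\|_2^2)$ give
$$\mathbb E[\Psi(u_{t+1})\mid\text{past}]\le\Psi(u_t)-\frac\eta2\|\nabla\Psi(u_t)\|_2^2+\eta\mathcal E_t,\tag{1}$$
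where $\mathcal E_t=G^2\|N_t\|_{\mathcal S}^2+c\epsilon^2+C\eta G^3$. By Lemma 4.2, $\mathbb E\,\mathcal E_t\le Cc\epsilon^2$.

In both parts, $\eta T\le C/\epsilon^2$. Summing (1) therefore gives, for small $c$,
$$\mathbb E\Psi(u_{\min\{\sigma,T\}})+\frac\eta2\,\mathbb E\sum_{t<\min\{\sigma,T\}}\|\nabla\Psi(u_t)\|_2^2\le2\Delta.\tag{2}$$

Outside the ball of radius $\rho$ we have $\Psi\ge50\Delta$. By (2), $u_t$ leaves that ball by time $T$ with probability at most $0.04$. By Lemma 4.2, each of the events
$$\max_{s\le T}\|N_s\|_{\mathcal S}>1\qquad\text{and}\qquad\|N_t\|_{\mathcal S}>\epsilon/G\quad(t\text{ fixed})$$
has probability at most $Cc\le0.01$.

**Part 1.** By (2), the event $\{t<\sigma,\ \|\nabla\Psi(u_t)\|_2>\epsilon\}$ has probability at most $4\Delta/(\eta T\epsilon^2)\le0.01$. The four failure probabilities sum to at most $0.07$.

**Part 2.** The minimizer lies in the ball, so $\|\nabla\Psi\|_2^2\ge2\lambda'(\Psi-\min\Psi)$ there. Let $\phi_t=\mathbb E[(\Psi(u_t)-\min\Psi)\mathbf 1\{t<\sigma\}]$. Then (1) gives
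$$\phi_{t+1}\le(1-\eta\lambda')\phi_t+C\eta c\epsilon^2.$$
Hence $\phi_T\le\epsilon^2/200+Cc\epsilon^2/\lambda'\le\epsilon^2/100$. Markov's inequality finishes the proof. ∎

## 5 Convergence Analysis

Section 5.1 proves that SPSA reproduces SGD. Section 5.2 gives convergence rates without any assumption on a reference run. Section 5.3 removes smoothness.

### 5.1 SPSA Reproduces Backpropagation

**Definition 5.1 (Stability).** Let $\Gamma\ge1$. An SGD run $y_0,\dots,y_T$ is *$\Gamma$-stable* if, for every $\beta\le1/\Gamma$, adding arbitrary errors of Euclidean norm at most $\beta$ to its gradients moves each iterate by at most $\Gamma\beta$.

Let $\tau=\eta T$ and $L=L(R+3)$. Every run in the ball of radius $R$ is $e^{L\tau}$-stable. Indeed, while the deviation $x_t$ is at most $1$, Theorem 3.4 gives $x_{t+1}\le(1+\eta L)x_t+\eta\beta$. Hence $x_t\le\beta e^{L\tau}\le1$. For convex losses with $\eta(L+\lambda)\le2$, the steps are nonexpansive and $\Gamma=\max\{1,\tau\}$ suffices.

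**Theorem 5.2 (Upper bound in Theorem 1.5).** *Suppose that:*

- *$\ell_0,\dots,\ell_{T-1}$ are arbitrary losses, $\tau=\eta T$ and $\epsilon\in(0,1]$;*
- *the SGD run is $\Gamma$-stable and satisfies $\|y_t\|_2\le R$ for $t\le T$;*
- *$L=L(R+3)$ and $p=\lceil10^5\eta\tau\Gamma^2L^6D/\epsilon^2\rceil$;*
- *$\mu\le\epsilon/(4\Gamma L^2B^2)$, with $B$ as in Lemma 4.4.*

*Then $\max_{t\le T}\mathrm{dist}(\theta_t,y_t)\le\epsilon$ with probability at least $0.9$. The number of forward passes is*
$$2pT\le2T+e^{O(\Lambda R)}\,\tau^2\Gamma^2\,\frac{H\log(HV)}{\epsilon^2}.$$

*Proof.* Let $\nu=\epsilon/(4\Gamma L^2)$. Apply Lemma 4.4 with $\rho=R+1$ and $\beta=L\nu$. By Lemma 4.2,
$$\Pr\Big[\max_{t\le T}\|N_t\|_{\mathcal S}>\nu\Big]\le\frac{400\eta\tau L^2D}{p\nu^2}\le0.064.$$
Assume that this event does not occur and that Part 1 of Lemma 4.4 holds. This has probability at least $0.9$.

Before time $\sigma$, the sequence $u_t$ is SGD with gradient errors at most $2L\nu\le1/\Gamma$. Stability gives
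$$\|u_t-y_t\|_2\le2\Gamma L\nu=\frac{\epsilon}{2L}\qquad\text{for }t\le\min\{\sigma,T\}.$$
All these pairs $(u_t,N_t)$ are admissible, so $\sigma>T$. By Theorem 3.4,
$$\mathrm{dist}(\theta_t,y_t)\le L\big(\|u_t-y_t\|_2+\|N_t\|_{\mathcal S}\big)\le\epsilon.\qquad∎$$

In particular, one probe per step suffices once $\eta$ is below a threshold that does not depend on the width.

### 5.2 Convergence of the Zero-th Order Algorithm

**Theorem 5.3.** *Let the $\ell_t$ be i.i.d. nonnegative losses with mean $F$ and $F(0)\le\Delta$. Let $\lambda>0$, $\epsilon\le1$ and $\Psi=F+\frac\lambda2\|\cdot\|_2^2$. For $p=1$ and suitable $\eta,\mu$ independent of the width, each of the following holds with probability at least $0.9$.*

1. *After $T=O(H\log(HV)/\epsilon^4)$ steps, a uniformly chosen iterate satisfies $\mathrm{dist}(\theta_t,u)\le\epsilon$ for some $u$ with $\|\nabla\Psi(u)\|_2\le\epsilon$.*
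2. *Suppose $\Psi$ is $\lambda'$-strongly convex on the ball of Lemma 4.5, and let $u^*$ be its global minimizer. Then $\mathrm{dist}(\theta_T,u^*)\le\epsilon$ after $T=O(H\log(HV)\,\epsilon^{-2}\log(2/\epsilon))$ steps.*

*The constants depend only on $\Lambda,R,\Delta,\lambda$, and in Part 2 also on $\lambda'$.*

*Proof.* Take $\rho$ and $c$ from Lemma 4.5, and use the split process of Lemma 4.4 with $\beta=\sqrt c\,\epsilon$. By Theorem 3.4, Lemma 4.5 applies with $f=F$ and $G=L(\rho+2)$.

With probability $0.92$, its conclusion holds together with $\theta_t=u_t+N_t$. Then $\mathrm{dist}(\theta_t,u_t)\le L\|N_t\|_{\mathcal S}\le\epsilon$, which proves Part 1.

In Part 2, strong convexity also gives $\|u_T-u^*\|_2\le\epsilon\sqrt{2/\lambda'}$. Apply Theorem 3.4 and rescale $\epsilon$. ∎

The hypothesis of Part 2 holds whenever $\lambda\ge\max\{100\Delta,2L(3)\}$. This is the deep counterpart of the regime in [DLMS23], with the regularizer applied exactly as weight decay.

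### 5.3 Lipschitz Networks

Here the maps $q,k,v$ need only be Lipschitz, as in Definition 1.3. This covers ReLU blocks. It also covers GELU acting on tokens with entries of order one, where the second derivative in our units grows with $m$.

Each $\Phi$ is now $1$-Lipschitz with values in $[0,\Delta]$. Training prompts have length at most $n$, and $0<\mu\le(H\log(3n))^{-1/2}$. Lemma 3.1 did not use smoothness. We take $\mathcal S=\mathrm{conv}\bigcup_{\varphi\in\mathcal F}\pm\varphi(\mathcal A)$. Its width is at most $e^\Lambda\gamma$, so Lemma 3.3 still holds.

**Lemma 5.4.** *There is $L=\exp(O(\Lambda(R+\rho)))$ such that, for $\|u\|_2\le\rho+1$ and every $N$,*
$$\mathrm{dist}(u+N,u)\le L\|N\|_{\mathcal S},\qquad\mathbb E\big(\ell(u+N+\mu z)-\ell(u+\mu z)\big)^2\le L^2\|N\|_{\mathcal S}^2.$$

*Proof.* Run one prompt at $u+\mu z$ and at $u+N+\mu z$, marking the second run with primes. Let
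$$\bar X_b=X_b^0+\sqrt Hu_b,\qquad\nu_b=\sqrt H\|N_b\|_{\mathcal S},\qquad\alpha_b=\max_{c\le b,\ i}\|h_i'^c-h_i^c\|_2.$$
For any logit of head $b$,
$$S'-S=\sqrt H\langle q',N_bk'\rangle+\big\langle\bar X_b+\mu\sqrt Hz_b,\ q'k'^\top-qk^\top\big\rangle.$$
The first term has absolute value at most $\nu_b$. The contribution of $\bar X_b$ is at most $2\|\bar X_b\|\alpha_{b-1}$.

The queries and keys depend only on $z_1,\dots,z_{b-1}$. Given these, the contributions of $z_b$ are at most $n^2$ centered Gaussians, each with standard deviation at most $2\mu\sqrt H\alpha_{b-1}$. By the bound on $\mu$, their largest absolute value has conditional $L^2$ norm at most $C\alpha_{b-1}$. So $s_b:=\max_{i,j}|S'^b_{ij}-S^b_{ij}|$ satisfies
$$\|s_b\|_{L^2}\le\nu_b+(2\|\bar X_b\|+C)\,\|\alpha_{b-1}\|_{L^2}.$$

Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\alpha_b\le\alpha_{b-1}+\frac\Lambda H(s_b+\alpha_{b-1})$. The $\|\bar X_b\|$ have root mean square at most $R+\rho+1$. Solving the recursion as in Theorem 3.4 bounds the $L^2$ norm of the output difference by $L\|N\|_{\mathcal S}$. This proves the second claim.

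With $\mu=0$ there is no Gaussian term, and the argument applies to prompts of every length. This proves the first claim. ∎

**Theorem 5.5.** *In this setting, let the $\ell_t$ be i.i.d. with mean $F$, and let $\lambda>0$ and $\epsilon\le1$. Put $F_\mu(u)=\mathbb EF(u+\mu z)$. Run SPSA with $p=1$ and a suitable $\eta$ for*
$$T=O_{\Lambda,R,\Delta,\lambda}\Big(\frac{H\log(HV)}{\mu^4\epsilon^4}\Big)$$
*steps. With probability at least $0.9$, a uniformly chosen iterate satisfies $\mathrm{dist}(\theta_t,u)\le\epsilon$ for some $u$ with $\|\nabla F_\mu(u)+\lambda u\|_2\le\epsilon$. Moreover, $|F_\mu-F|\le L\mu\sqrt D$ on the ball of Lemma 4.5, which contains $u$.*

*Proof.* Let $G=\max\{L,\Delta\}/\mu$, and let $\delta_{\ell,x}$ be the finite difference itself. It is bounded by $G$, so it has the form in Lemma 4.1 with $g=0$. Thus $\theta_t=u_t+N_t$ up to time $\sigma$.

Gaussian integration by parts gives
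$$\mathbb E_\ell\,\bar g_{\ell,x}=\mu^{-1}\mathbb E[F(x+\mu z)z]=\nabla F_\mu(x).$$
By Part 5 of Fact 2.1 and Lemma 5.4, $\|\nabla F_\mu(u+N)-\nabla F_\mu(u)\|_2\le G\|N\|_{\mathcal S}$ whenever $\|u\|_2\le\rho+1$. This verifies both the smoothness and the bias hypotheses of Lemma 4.5 for $f=F_\mu$.

Part 1 of that lemma and the first claim of Lemma 5.4 prove the result. The same claim gives $|F_\mu(u)-F(u)|\le L\mu\,\mathbb E\|z\|_{\mathcal S}\le L\mu\sqrt D$. ∎

## 6 Lower Bounds

A *black-box algorithm* may be randomized. It evaluates one fixed loss exactly, at arbitrary adaptively chosen parameters, and outputs an arbitrary $\hat\theta$. It has no other access to the model. Section 6.1 treats attention matrices, and Section 6.2 treats value matrices.

### 6.1 The Rate is Optimal

**Theorem 6.1 (Lower bound in Theorem 1.5).** *There are absolute constants $c,C>0$ for which the following holds. Let $m\ge C\log(HV)$ and $\epsilon\le1/16$. Consider a black-box algorithm making $Q$ evaluations, where*
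$$Q+1\le cH\min\{m,\ \epsilon^{-2}\log V\}.$$
*There are a smooth transformer with $\Lambda=R=1$ and a loss $\ell$ such that $\mathrm{dist}(\hat\theta,y_1)>\epsilon$ with probability at least $0.85$. Here $y_1=-\nabla\ell(0)$ is a $1$-stable one-step run with $\|y_1\|_2\le1$.*

*Proof.* Fix a unit vector $e$. Set $X_b^0=0$ and $v_{b,a}=0$, and use all-ones masks. Let $k_{b,1}=e$, and let $k_{b,a}=0$ for $a\ge2$. The query maps are constants $g_{b,a}$, drawn independently from $\mathcal N(0,I_m/(4m))$. Write $g=(g_{b,1})_b\in\mathbb R^{Hm}$.

On the prompt $(1,2)$, use the average attention log-odds as the loss:
$$\ell(\theta)=\frac1H\sum_b\log\frac{P^b_{11}}{P^b_{12}}=\frac1H\sum_bS^b_{11}=\frac1H\sum_b\langle g_{b,1},X_be\rangle.$$
Each evaluation is one linear measurement of $g$. At $y_1$ we have $X_b=-g_{b,1}e^\top$.

Let $\hat X_b$ be the matrices of $\hat\theta$. Put $x_b=-\hat X_be$ and $x=(x_b)_b$. Testing on the prompt $(1,\dots,V)$ shows that $\mathrm{dist}(\hat\theta,y_1)\le\epsilon$ implies
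$$\frac1H\sum_b\max_{a}\langle g_{b,a},x_b-g_{b,1}\rangle^2\le\epsilon^2.\tag{3}$$

Each of the following events has probability at least $0.95$.

*(i) Every $\|g_{b,a}\|_2^2$ lies in $[1/8,1]$.* This follows from $\chi^2$ concentration and $m\ge C\log(HV)$. On this event the instance satisfies Definition 1.3, and $\|y_1\|_2\le1$.

*(ii) $\langle g,x\rangle^2\le5(Q+1)\|x\|_2^2/m$.* Fix the algorithm's coins. Apply Gram–Schmidt to the $Q$ measurement vectors followed by $x$, padding to $Q+1$ orthonormal vectors if necessary. Each vector is determined by the coordinates of $g$ along the earlier ones. These $Q+1$ coordinates are therefore independent $\mathcal N(0,1/(4m))$ variables. Apply Markov's inequality to the sum of their squares.

*(iii) $\sum_b\max_{a\ge2}\langle g_{b,a},x_b-g_{b,1}\rangle^2\ge\frac{c_1\log V}{8m}\|x-g\|_2^2$.* The vectors $g_{b,a}$ with $a\ge2$ are independent of $(g,x)$. For an absolute $c_1>0$, the maximum of $V-1$ independent $\chi^2_1$ variables is below $c_1\log V$ with probability at most $1/40$. Give head $b$ the weight $\|x_b-g_{b,1}\|_2^2$. By Markov's inequality, the heads for which this happens carry at most half of the weight with probability $0.95$.

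Suppose that (i)–(iii) and (3) all hold. The terms $a=1$ in (3), with Cauchy–Schwarz, give
$$\langle g,x\rangle\ge\|g\|_2^2-H\epsilon\ge H/16.$$
By (ii), $\|x\|_2^2\ge H^2m/(1280(Q+1))$. For $c\le1/5120$ this is at least $4H\ge4\|g\|_2^2$, so $\|x-g\|_2\ge\|x\|_2/2$. Now (iii) and (3) give
$$\epsilon^2\ge\frac{c_1H\log V}{40960\,(Q+1)},$$
which is false for small $c$.

Thus, with probability at least $0.85$, the instance is valid and the algorithm fails. Averaging yields a fixed valid instance on which it fails with at least that probability. ∎

### 6.2 Value Matrices Cost the Width

**Proposition 6.2.** *Let $m\ge C$. Suppose a value matrix $W$ is trained, so that a one-token prompt gives $h^1=We$. A black-box algorithm that matches the output of one gradient step to within $1/16$, with probability $1/2$ for every loss, needs $Q+1\ge m/50$.*

*Proof.* Take $\ell(W)=\langle g,We\rangle$ with $g\sim\mathcal N(0,I_m/(4m))$. A unit gradient step from $W=0$ gives $h^1=-g$. Let $x=-\hat We$.

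Events (i) and (ii) above hold together with probability $0.9$, so they intersect the event of success, $\|x-g\|_2\le1/16$. On the intersection, the projection of $g$ onto the line through $x$ has squared length at least $1/8-1/256\ge1/10$. By (ii), $5(Q+1)/m\ge1/10$. ∎

## 7 Computing the Gradient for All Weights

Proposition 6.2 hides a direction of the model from the algorithm. We now suppose that the model is known and only the data are hidden.

Let the maps of head $b$ depend on further weights $W_b=W_b^0+\sqrt H\,\vartheta_b$, such as value, output and feed-forward matrices. Take the current weights as the origin of $(\theta,\vartheta)$. For each $\varphi\in\mathcal F$, assume that its Jacobian $J_\varphi(x)$ with respect to $W_b$ has norm at most $1$ and is $1$-Lipschitz in $x$.

Consider next-token cross-entropy with unembedding vectors $c_1,\dots,c_V$ in the unit ball. Let $\mathcal G$ be the closed convex hull of its gradients in $(\theta,\vartheta)$, over all prompts, positions and labels. This set depends only on the model. It contains the gradient of the average loss on every data set.

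**Theorem 7.1.** *Draw $p\ge e^{C\Lambda R}H\log(HV)/\epsilon^2$ independent Gaussian directions $z_i$. With probability $0.9$, the following holds for all data sets at once. Every $\hat g\in\mathcal G$ with $\langle\hat g,z_i\rangle=\langle\nabla\ell,z_i\rangle$ for all $i$ satisfies $\|\hat g-\nabla\ell\|_2\le\epsilon$.*

*Proof.* Let $r_b=\|X_b^0\|$, with the convention $0/0=0$. Repeat the construction of Lemma 3.2 using the maps
$$(x,y)\mapsto\pm c_a,\quad\pm\frac{X_b^0k_{b,a}(e_a+x)}{r_b},\quad\pm\frac{(X_b^0)^\top q_{b,a}(e_a+x)}{r_b},\quad\pm\partial\varphi(x)^\top y.$$
There are at most $18HV$ of them, and they satisfy the same bounds. We obtain a symmetric convex subset $\mathcal T$ of the unit ball with $w(\mathcal T)\le5e^\Lambda\gamma$. The seminorm $|y|_{\mathcal T}=\max_{y'\in\mathcal T}\langle y',y\rangle$ satisfies $|y|_{\mathcal T}\le\|y\|_2$ and $|\partial\varphi(x)y|_{\mathcal T}\le5|y|_{\mathcal T}$ for $x\in\mathcal A$.

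For a direction $(N,N')$ in $(\theta,\vartheta)$, define
$$\nu_b=\sqrt H\Big(\|N_b\|_{\mathcal S}+\max_{\varphi,\ x\in\mathcal A,\ y\in\mathcal T}\langle J_\varphi(x)^\top y,N_b'\rangle\Big),$$
where $\varphi$ ranges over the $3V$ maps of head $b$. Let $\nu$ be the root mean square of the $\nu_b$. The maximum is over a union of $3V$ images of $\mathcal A\times\mathcal T$ under $\sqrt2$-Lipschitz maps into the unit ball. For a Gaussian direction, Fact 2.1 and Lemma 3.3 therefore give $\mathbb E\nu^2=O(D)$.

Fix a prompt and differentiate in the direction $(N,N')$. Let $\alpha_b=\max_{c\le b,\,i}|\dot h_i^c|_{\mathcal T}$. Every query, key or value $y$ of head $b$ has $|\dot y|_{\mathcal T}\le5\alpha_{b-1}+\nu_b$. By the choice of $\mathcal T$,
$$|\dot S^b_{ij}|\le s_b:=\nu_b+2r_b(5\alpha_{b-1}+\nu_b),\qquad\alpha_b\le\alpha_{b-1}+\frac\Lambda H(s_b+5\alpha_{b-1}+\nu_b).$$
Since $\frac1H\sum_br_b\nu_b\le R\nu$, the recursion gives $\alpha_H\le e^{O(\Lambda R)}\nu$.

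All the $c_a$ lie in $\mathcal T$, so the derivative of the cross-entropy is at most $2\alpha_H$. This holds for every prompt, position and label. Hence $w(\mathcal G)\le e^{O(\Lambda R)}\sqrt D$.

Finally, let $E$ be the span of the $z_i$. Both $0$ and $\hat g-\nabla\ell$ lie in $(\mathcal G-\mathcal G)\cap E^\perp$. Fact 2.2 and Markov's inequality complete the proof. ∎

Each measurement is the limit of a two-pass finite difference. Whether $\hat g$ can be found in practical time and memory remains open.
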